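# Sparse Random Search Beyond Linear Models: a Tight Fibonacci Exponent for Single Swaps

Claude

*Autonomous unpublished manuscript*

## Abstract

The $l_0$-RS attack of Croce et al. perturbs $k$ out of $d$ features and improves its choice by random swaps. Its known guarantee concerns single swaps on linear models: for fixed $k$, it needs $O(n)$ expected queries to reach a set that fewer than a $1/n$ fraction of the features can improve. We determine what remains of this guarantee for arbitrary models. For every fixed $k\ge2$ and large $n\le d$, the worst-case expected number of queries with single swaps is

$$n\prod_{j=1}^{k-1}\min\{d,\,n^{F_j}\}$$

up to factors polylogarithmic in $n$, where $F_j$ is the $j$-th Fibonacci number. Thus a dimension-free bound holds for every model, and in high dimension its exact exponent is $F_{k+1}$. The lower bound is attained by a ReLU network with polylogarithmically many hidden units. In contrast, the optimal exponent over all attacks is $(k+1)/2$, and a variant of $l_0$-RS achieves it.

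## 1 Introduction

Sparse adversarial attacks change the prediction of a classifier by altering a few input features. Choosing these features is a combinatorial problem, and Croce et al. (2022) showed that random search solves it very well in practice. Their $l_0$-RS algorithm exchanges perturbed features for random new ones and keeps an exchange if the loss decreases.

To explain its query efficiency, they prove that on a linear model $l_0$-RS with single swaps finds $k$ of the $m$ best features in a number of queries governed by $d/(m-k)$ rather than by $d$. They argue that this approximately carries over to neural networks near the attacked point. However, a sparse attack changes each selected feature by a large amount, so its iterates need not stay in one linear region. We ask how far the guarantee extends when linearity is dropped.

The target of the linear analysis can be expressed without weights: fewer than $d/n$ features should offer an improving swap, where $n=d/(m-k+1)$. We call such a set *stable*. This definition applies to every model.

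**Contributions.** For fixed sparsity $k\ge2$ and large $n$, we prove the following about reaching a stable set.

- **A guarantee for every model:** single-swap $l_0$-RS needs $\tilde O(n^{F_{k+1}})$ expected queries, for every loss and every dimension.
- **A matching lower bound:** if $d\ge n^{F_{k-1}}$, it needs $\tilde\Omega(n^{F_{k+1}})$ queries on a small ReLU network. We also give matching bounds for all smaller $d$.
- **The limit of improvement:** the best attack with access to loss values needs $\tilde\Theta(n^{(k+1)/2})$ queries in the worst case.

The first two items are our main result. The third adapts classical local search arguments and measures how much $l_0$-RS loses. All proofs are in the appendix.

## 2 Black-box sparse attacks

Let $U=[d]$ be the set of features. As in the analysis of Croce et al., features are binary, so a perturbation is a set $M\subset U$ of $k$ flipped features. A query returns the loss $L(M)$ of the perturbed input. We allow $L$ to be any real function on $k$-sets, possibly with ties.

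A feature $u\notin M$ is *improving* for $M$ if $L((M\setminus\{v\})\cup\{u\})<L(M)$ for some $v\in M$. Given $k\le m\le d$, we call $M$ *stable* if it has at most $m-k$ improving features. We write

$$n=\frac{d}{m-k+1},$$

so that $M$ is unstable exactly when at least $d/n$ features are improving.

Stability measures convergence of the search and does not imply misclassification. No dimension-free bound for misclassification is possible in this generality, since $L$ could be constant except at one hidden set.

Throughout, $k$ is fixed and all constants may depend on it. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ln n$, and $o(1)$ refers to $n\to\infty$. All estimates are uniform in $d$.

Query lower bounds for adversarial attacks were studied by Głuch and Urbanke (2021) in terms of the entropy of decision boundaries. For exact local minima, Aldous (1983) showed that random sampling followed by descent needs $O(\sqrt{V\Delta})$ queries on a graph with $V$ vertices and degree $\Delta$. Lower bounds based on hidden random paths were developed by Aldous (1983), Aaronson (2006), Zhang (2009) and Brânzei, Choo and Recker (2023). Kaznatcheev and Vazquez Alferez (2024) bound the running time of random ascent on structured landscapes.

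The nearest precedents for our construction are the long path problems of Horn, Goldberg and Deb (1994) and long induced paths in products of complete graphs (Abbott and Katchalski 1991). Such paths use a common alphabet for all coordinates. With $n$ symbols per coordinate, they can force only about $n^k$ queries. Our path uses alphabets of very different sizes, and most of its coordinates move far too rarely to make a set unstable on their own. To our knowledge, neither this construction nor the matching upper bound has appeared before.

## 3 $l_0$-RS for linear models

**$l_0$-RS algorithm.** The algorithm starts from a uniformly random $k$-set $M$. In each iteration it draws $v\in M$ and $u\notin M$ uniformly, and swaps them if this strictly decreases $L$. Let $\tau$ be the number of iterations until $M$ is first stable. We ignore early stopping at misclassification, which can be prevented by adding a constant to the margin loss.

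This is the version with $\alpha^{(i)}=1/k$ analysed by Croce et al. Their practical schedule reduces to it when $\alpha_{\rm init}k<3$, and otherwise begins with larger swaps.

**The linear guarantee.** Let $L(M)=\sum_{i\in M}w_i$ with distinct weights. If the largest weight in $M$ has rank $r$, then exactly $r-k$ features are improving. Hence $M$ is stable if and only if it consists of $k$ of the $m$ smallest weights. Proposition 4.1 of Croce et al. therefore gives

$$\mathbb E[\tau]\le(d-k)k\sum_{i=0}^{k-1}\frac1{(k-i)(m-i)}=O(n).$$

## 4 $l_0$-RS for arbitrary models

Let $F_1=F_2=1$ and $F_{j+1}=F_j+F_{j-1}$. Define

$$D_j=\min\{d,n^{F_j}\},\qquad T_0=T_1=n,\qquad T_j=nD_1\cdots D_{j-1}.$$

Since $1+F_1+\dots+F_{j-1}=F_{j+1}$, we have $T_j\le n^{F_{j+1}}$, with equality unless some factor $D_i$ is capped at $d$. In the capped case, $T_j\ge d$. Consequently,

$$D_j=\min\{d,T_{j-1}\}\qquad(j\ge1).\tag{1}$$

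### 4.1 Query complexity of $l_0$-RS

**Theorem 4.1.** *Fix $k\ge2$ and let $n$ be sufficiently large. For every loss and every initial set, single-swap $l_0$-RS satisfies $\mathbb E[\tau]=\tilde O(T_k)$.*

**Theorem 4.2.** *Fix $k\ge2$. For all $d$ and $m$ with $n$ sufficiently large, there is a loss on which single-swap $l_0$-RS, started uniformly at random, has $\tau=\tilde\Omega(T_k)$ with probability $1-o(1)$. This loss is computed from the indicator vector of $M$ by a ReLU network with $(\ln n)^{O(1)}$ hidden units.*

The proofs are in App. A and App. B. For exact local minima we have $m=k$ and $T_k=d^k$. At the other extreme, $T_k=n^{F_{k+1}}$ once $d\ge n^{F_{k-1}}$, and adding more features makes the problem no harder.

### 4.2 Origin of the Fibonacci exponent

Informally, the hard loss is a long track, and the $k$ selected features encode a position on it. Two of them are *fast*: they advance about once every $n$ queries and keep the set unstable. The others are *slow* and record the position more coarsely.

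Suppose the $j$-th selected feature has $N_j$ distinguishable values, with $N_1\le N_2\le\cdots$. To prevent shortcuts, the position must be determined even when one feature is removed. Then $j$ features support a track of length about $N_1\cdots N_{j-1}$, which takes $nN_1\cdots N_{j-1}$ queries to traverse.

The next feature has this whole period in which to draw its next value. It can therefore use an alphabet of size

$$N_{j+1}\approx nN_1\cdots N_{j-1}\approx N_jN_{j-1}.$$

This is the Fibonacci recursion for the exponents. Theorem 4.1 shows that no other loss can exploit rare swaps substantially better.

## 5 Optimal attacks for arbitrary models

The hard loss relies on an unlimited supply of fresh features. Restricting the search to a random pool removes this supply, an idea familiar from the sampling algorithms of Clarkson (1995). We combine it with the warm start of Aldous (1983).

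**Pool-RS algorithm.**

1. Draw a uniformly random pool $P\subseteq U$ of size $p=\min\{d,\,k+\lceil2kn\ln n\rceil\}$.
2. Query $Q=\lceil p^{(k+1)/2}\rceil$ independent uniform $k$-subsets of $P$ and keep the best.
3. From this set, run $20kQ$ iterations of single-swap $l_0$-RS inside $P$.

**Theorem 5.1.** *Fix $k\ge2$ and let $n$ be sufficiently large. On every loss, Pool-RS returns a stable set with probability at least $0.9$, using $O((n\ln n)^{(k+1)/2})$ queries. Every randomized algorithm that queries loss values and returns a stable set with probability at least $1/2$ on every loss needs $\Omega(n^{(k+1)/2})$ queries.*

The proof is in App. C. Table 1 compares the exponents. For $k\ge4$ and high dimension, single-swap $l_0$-RS is slower in the worst case than even exhaustive search over the pool, which costs $\tilde O(n^k)$ queries.

| attack and model class | $k=2$ | $3$ | $4$ | $5$ | $6$ | $10$ |
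|---|---|---|---|---|---|---|
| single-swap $l_0$-RS, linear | 1 | 1 | 1 | 1 | 1 | 1 |
| single-swap $l_0$-RS, arbitrary | 2 | 3 | 5 | 8 | 13 | 89 |
| best attack, arbitrary | 1.5 | 2 | 2.5 | 3 | 3.5 | 5.5 |

*Table 1: Worst-case exponent of $n$ for reaching a stable set, when $d\ge n^{F_{k-1}}$.*

## 6 Conclusion

For fixed sparsity, the dimension-free guarantee of single-swap $l_0$-RS extends from linear models to all models. In high dimension, its worst-case exponent rises from $1$ to exactly $F_{k+1}$, while the best possible exponent is $(k+1)/2$. These results do not predict performance on trained networks. The exponent for general swap-size schedules without a pool remains open, as does the case where $k$ grows with $n$.

# Appendix

## Organization of the appendix

- App. A: the upper bound for $l_0$-RS (Theorem 4.1).
- App. B: the hard network (Theorem 4.2).
- App. C: the optimal exponent (Theorem 5.1).

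## A Upper bound for $l_0$-RS

### A.1 Slot chains

For $0\le q\le k$ and a function $f:U^q\to\mathbb R$, define the *$q$-slot chain* $(X_t)$ as follows. It starts at an arbitrary point. At step $t$ it draws $i_t\in[k]$ and $u_t\in U$ uniformly and independently. If $i_t\le q$ and writing $u_t$ into slot $i_t$ strictly decreases $f$, it makes this change. Otherwise it stays where it is.

Let $r_i(x)$ be the fraction of $u\in U$ whose insertion into slot $i$ of $x$ strictly decreases $f$. Put $\varepsilon=1/(kn)$, and call a time $t$ *active* if $r_i(X_t)\ge\varepsilon$ for some $i$.

**Lemma A.1.** *For every $0\le q\le k$ and $A\ge1$ there is a constant $C$ with the following property. If $n$ is sufficiently large in terms of $k$ and $A$, and $T\ge T_q(\ln n)^C$ is an integer, then every $q$-slot chain has at most $T/(\ln n)^A$ active times in $[0,T)$ in expectation.*

*Proof of Theorem 4.1.* Let $f(x)=L(\{x_1,\dots,x_k\})$ when the entries of $x$ are distinct, and let $f$ exceed all values of $L$ otherwise. Steps with $u_t\in M$ are rejected, and deleting them turns the $k$-slot chain into $l_0$-RS.

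An unstable set has at least $d/n$ improving features, so some slot has $r_i\ge\varepsilon$. By Lemma A.1 with $A=1$, from any start the chain visits a stable set within $\tilde O(T_k)$ steps with probability at least $1/2$. The Markov property gives the bound on $\mathbb E[\tau]$. $\square$

### A.2 Proof of Lemma A.1

We use induction on $q$. For $q=0$ no time is active, so let $q\ge1$. It suffices to prove half of the claimed bound for $T=\lceil T_q(\ln n)^C\rceil$, because a longer horizon $T'$ is covered by at most $2T'/T$ intervals of this length.

Put $\eta=(\ln n)^{-A-1}$. We show that the expected number of active times is $O(\eta T)$. Choose $C'\ge A+1$ such that the lemma holds with exponent $A+1$ and constant $C'$ for fewer than $q$ slots. Set

$$H_j=\lceil T_{q-j}(\ln n)^{C'}\rceil\qquad(1\le j\le q).$$

The constant $C\ge C'+A+1$ will be fixed at the end. In particular, $H_q\le\dots\le H_1=O(\eta T)$.

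**Step 1: bounding the ages of the slots.** Fix a set $S$ of $j\ge1$ slots. We count the active times $t\ge H_j$ such that no slot of $S$ changed during $(t-H_j,t]$.

Cut time into blocks of length $H_j$. Each counted time precedes the first change of $S$ after the start of its block. Until that change, the chain agrees with the $(q-j)$-slot chain obtained by freezing $S$. By induction, this smaller chain has at most $\eta H_j$ active times in the block in expectation.

At any other counted time, some $i\in S$ has $r_i\ge\varepsilon$, so $S$ changes at the next step with probability at least $\varepsilon/k$. The expected number of such times before the first change is at most $k/\varepsilon\le k^2\eta H_j$. Summing over blocks and over all $S$ gives $O(\eta T)$.

Discard these times, together with all $t<2H_1$. At a remaining active time $t$, every slot has changed at least once. Let $b_1<\dots<b_q\le t$ be the times of the most recent changes of the $q$ slots. The $j$ oldest slots have not changed during $(b_j,t]$, so $t-b_j+1\le H_j$. Let $h_j$ be the power of two with

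$$h_j/2<t-b_j+1\le h_j.\tag{2}$$

Then $h_1\ge\dots\ge h_q$ and $h_j<2H_j\le t$.

The *type* of $t$ consists of $(h_1,\dots,h_q)$ and the order of the slots by age. There are $O((\ln n)^q)$ types. Put $K=(\ln n)^{A+1+q}$. It remains to show that each type occurs $O(T/K)$ times in expectation. Fix a type, and relabel the slots so that slot $j$ is the $j$-th oldest.

**Step 2: the oldest slot is usually hard to improve.** Let

$$R=\{x\in U^q:r_1(x)\le K/h_1\}.$$

Consider a time $t$ at which $X_t\notin R$ and slot 1 last changed at a time $b$ with $t-b+1>h_1/2$. Slot 1 then changes at the next step with probability at least $K/(kh_1)$. Such a change comes more than $h_1/2$ steps after the previous one, so there are at most $2T/h_1$ of them. Hence the expected number of times of our type with $X_t\notin R$ is at most $2kT/K$.

**Step 3: measuring progress.** We define finitely supported measures on the real line. For $1\le j\le q$ and $x\in U^q$, let

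$$\mu_j^x(I)=\Pr_{y\in U^{q-j}}\big[(x_1,\dots,x_j,y)\in R\ \text{ and }\ f(x_1,\dots,x_j,y)\in I\big].$$

For $j\ge2$, averaging $\mu_j^x$ over $x_j$ gives $\mu_{j-1}^x$.

We define $\mu_0^x=\mu_0$ differently. For $y\in U^{q-1}$, let $p_y(\lambda)$ be the fraction of $u\in U$ with $(u,y)\in R$ and $f(u,y)=\lambda$. Set

$$\mu_0(\{\lambda\})=\mathbb E_y\min\{1,h_1p_y(\lambda)\}.$$

By the definition of $R$, the atoms of $p_y$ other than the one at the largest value of $\lambda$ have total mass at most $K/h_1$. Thus $\mu_0(\mathbb R)\le K+1\le2K$.

Write $\lambda_t=f(X_t)$, which is non-increasing in $t$, and let $I_j(t)=[\lambda_t,\lambda_{t-h_j})$. Every real number belongs to $I_j(t)$ for at most $h_j$ values of $t$. Define

$$c_1=1,\qquad c_j=\min\{h_j,d\}\ \ (j\ge2),\qquad\sigma_0=\frac{2K}{T},\qquad\sigma_j=K^2c_j\sigma_{j-1}.$$

For a time $t$ of our type, consider the conditions

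$$\begin{aligned}
(\mathrm A_j)&\qquad\mu_{j-1}^{X_t}(I_j(t))\le K\sigma_{j-1}h_j,\\
(\mathrm B_j)&\qquad\mu_j^{X_t}(I_j(t))\le\sigma_jh_j,
\end{aligned}$$

in the order $\mathrm A_1,\mathrm B_1,\dots,\mathrm A_q,\mathrm B_q$. We claim that each condition is the first to fail at only $O(T/K)$ times in expectation.

*Condition $\mathrm A_1$.* We have $\sum_t\mu_0(I_1(t))\le2Kh_1$, while each violation contributes more than $2K^2h_1/T$. There are therefore at most $T/K$ violations.

*From $\mathrm B_j$ to $\mathrm A_{j+1}$.* Group the times of our type that satisfy $\mathrm B_j$ according to the value of $b_j$. By (2), distinct values of $b_j$ are more than $h_j/2$ apart, so there are $O(T/h_j)$ groups.

Within a group, the first $j$ slots are constant, so $\mu_j^{X_t}$ is a fixed measure $\nu$. The first and last times $t',t''$ of the group differ by less than $h_j$. Every $t$ in the group therefore satisfies

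$$I_{j+1}(t)\subseteq I_j(t)\subseteq I_j(t')\cup I_j(t'').$$

The last union has $\nu$-measure at most $2\sigma_jh_j$. Hence the sum of $\nu(I_{j+1}(t))$ over the group is at most $2\sigma_jh_jh_{j+1}$. At most $2h_j/K$ times in the group violate $\mathrm A_{j+1}$, which gives $O(T/K)$ in total.

*From $\mathrm A_j$ to $\mathrm B_j$.* Put $v=K\sigma_{j-1}h_j$, so that the bound in $\mathrm B_j$ equals $Kc_jv$. If $j\ge2$ and $c_j=d$, the implication always holds, because $\mu_j^x\le d\,\mu_{j-1}^x$.

In the other cases, fix $t\in[2H_1,T)$, without conditioning on its type. For $s\in(t-h_j,t]$, let

$$J_s=\big\{\lambda<\lambda_{t-h_j}:\ \mu_{j-1}^{X_{s-1}}([\lambda,\lambda_{t-h_j}))\le v\big\}.$$

This set is determined before step $s$, and $\mu_{j-1}^{X_{s-1}}(J_s)\le v$. Let $Y_s$ be $X_{s-1}$ with $u_s$ written into slot $j$, and put

$$Z=\max_{t-h_j<s\le t}\mu_j^{Y_s}(J_s).$$

We show that $\mathbb E[Z]\le c_jv$. For $j\ge2$, averaging over $u_s$ shows that each of the $h_j=c_j$ terms has expectation at most $v$. For $j=1$, all the sets $J_s$ equal one set $J$, determined at time $t-h_1$. The variable $Z$ is at most the fraction of $y$ for which some $s$ has $(u_s,y)\in R$ and $f(u_s,y)\in J$. Its expectation given the past at time $t-h_1$ is therefore at most

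$$\mathbb E_y\min\Big\{1,\ h_1\sum_{\lambda\in J}p_y(\lambda)\Big\}\le\mu_0(J)\le v.$$

Now suppose that $t$ has our type and satisfies $\mathrm A_j$, and take $s=b_j$. Then $X_{s-1}$ agrees with $X_t$ in the first $j-1$ slots, so $I_j(t)\subseteq J_s$. Also, $Y_s$ agrees with $X_t$ in the first $j$ slots. Failure of $\mathrm B_j$ thus implies $Z>Kc_jv$, which has probability at most $1/K$. Summing over $t$ proves the claim.

**Step 4: no other times remain.** Suppose that $t$ has our type, $X_t\in R$, and $\mathrm B_q$ holds. Then $\mu_q^{X_t}$ is a unit mass at $\lambda_t$. A change occurred at time $b_q>t-h_q$, so $\lambda_t\in I_q(t)$. Hence $1\le\sigma_qh_q$, that is,

$$T\le2K^{2q+1}h_q\,c_2\cdots c_q.$$

Here $h_q=\tilde O(n)$, and (1) gives $c_j\le\min\{2H_j,d\}=\tilde O(D_{q-j+1})$. The right-hand side is therefore at most $T_q(\ln n)^{C''}$ for a constant $C''$ independent of $C$. Choosing $C>C''$ makes this impossible. Every time of our type has thus been counted in Step 2 or Step 3. $\square$

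**Remark A.1.** The lemma does not require $f$ to be symmetric. It therefore also applies to random better-response dynamics in $k$-player exact potential games with $d$ actions per player.

## B Lower bound for $l_0$-RS

We prove Theorem 4.2 by constructing a track without shortcuts and showing that $l_0$-RS follows it.

### B.1 The track

Let $\gamma=\lceil\ln^2n\rceil$ and $B_1=B_2=1$. Define recursively

$$N_j=\Big\lfloor\frac{\min\{d,nB_j\}}{\gamma^2}\Big\rfloor\quad(1\le j\le k),\qquad B_j=\Big\lfloor\frac{N_1\cdots N_{j-2}}{\gamma}\Big\rfloor\quad(3\le j\le k+1).$$

For large $n$, both sequences are non-decreasing and $B_3\ge\gamma$. By (1) and induction, $N_j=\tilde\Theta(D_j)$ and $nB_j=\tilde\Theta(T_{j-1})$. In particular, all these numbers are at most $n^{O(1)}$, and

$$nB_{k+1}=\tilde\Theta(T_k).\tag{3}$$

For $z\in\mathbb Z_{\ge1}^k$, define its *position* by $s(z)=\min_jB_jz_j$. Call $z$ *valid* if

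$$z_1\le B_{k+1}\qquad\text{and}\qquad B_jz_j\le s(z)+2B_j\quad\text{for all }j.$$

We encode the coordinates by multiplicative hashing, in the style of Carter and Wegman (1979). Let $p$ be the least prime exceeding $\max\{N_k,B_{k+1}+2\}$. Given $a_1,\dots,a_k\in\{0,\dots,p-1\}$, define the *symbols*

$$\phi_j(1)=0,\qquad\phi_j(c)=1+\Big\lfloor\frac{N_j\,(a_jc\bmod p)}p\Big\rfloor\in[N_j]\quad(c\ge2).$$

**Lemma B.1.** *For large $n$, the $a_j$ can be chosen so that the following holds for all valid $z,z'$ and all $i$. If $\phi_j(z_j)=\phi_j(z'_j)$ for every $j\ne i$, then $z_j=z'_j$ for every $j\ne i$.*

*Proof.* Choose the $a_j$ independently and uniformly. For valid $z,z'$, put $e=z'-z$ and $\Delta=s(z')-s(z)$. Validity gives

$$|\Delta|\le B_{k+1},\qquad|e_j|<p,\qquad|B_je_j-\Delta|\le2B_j.$$

Thus each $\Delta$ allows at most $5^k$ vectors $e$, and $e_j\ne0$ whenever $|\Delta|>2B_j$.

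If $e_j\ne0$ and the $j$-th symbols agree, then $a_je_j$ is congruent modulo $p$ to an integer of absolute value less than $p/N_j$. This event depends only on $a_j$ and $e_j$, and has probability at most $3/N_j$. We may therefore take a union bound over the triples $(i,\Delta,e)$ with $e_j\ne0$ for some $j\ne i$.

The triples with $|\Delta|\le2$ contribute $O(1/N_1)$. Every other triple has $2B_q<|\Delta|\le2B_{q+1}$ for some $2\le q\le k$. Then $e_1,\dots,e_q$ are nonzero, and at least $q-1$ of these indices differ from $i$. Since the $N_j$ are non-decreasing, these triples contribute

$$O\Big(\frac{B_{q+1}}{N_1\cdots N_{q-1}}\Big)=O(1/\gamma).$$

The total is less than one for large $n$. $\square$

Fix such a choice. Applying the lemma with $i=1$ and $i=2$ shows that a valid vector is determined by its symbols.

### B.2 The loss

Partition $U$ into groups $G(j,y)$ with $j\in[k]$ and $0\le y\le N_j$. We call $j$ the *class* and $y$ the *symbol* of a feature in $G(j,y)$. For $y\ge1$, this group has size $g_j$, where

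$$g_1=g_2=\frac dn=m-k+1,\qquad g_j=\Big\lceil\frac{\gamma g_1}{B_j}\Big\rceil\quad(j\ge3).$$

The definitions give $N_jg_j\le2d/\gamma$. At least $(1-2k/\gamma)d$ features remain, and we divide them as evenly as possible among the *start groups* $G(j,0)$. For large $n$, each start group has at least $d/n$ features.

A set $M$ *encodes* a valid $z$ if it has one feature in each group $G(j,\phi_j(z_j))$. Define

$$L(M)=\begin{cases}
-\sum_jz_j&\text{if }M\text{ encodes a valid }z,\\
-c&\text{if }M\text{ lies in the union of the start groups and meets exactly }c\text{ of them},\\
0&\text{otherwise.}
\end{cases}$$

The first two cases overlap only at $z=(1,\dots,1)$, where they agree.

### B.3 The run of $l_0$-RS

**Entering the track.** With probability $1-O(1/\gamma)$, the initial set lies in the union of the start groups. Assume this. While the set misses a start group, all features of that group are improving, so the set is unstable. An accepted swap either increases the number of start groups met or produces an encoding set. The first encoded vector has at most one coordinate different from 1, so its position is $s=1$.

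**Moves on the track.** Suppose that $M$ encodes $z$. An accepted swap has loss below $-k$, so it leads to a set encoding a valid $z'$. Both sets have one feature per class, so the swap takes place within some class $i$. By Lemma B.1, $z'$ differs from $z$ only in coordinate $i$, and $z'_i>z_i$. Conversely, each such valid $z'$ is reached by exactly $g_i$ of the $k(d-k)$ possible swaps.

Call a move *fast* if $i\le2$. Since $s\le z_1,z_2\le s+2$ and one of these two coordinates is unchanged, every move increases $s$ by at most 2. A fast move has $z'_i\le s+4$. Hence at most $8g_1$ swaps are fast moves, and a query produces one with probability at most $8g_1/(k(d-k))\le8/n$.

**The slow coordinates stay ahead.** Say that a coordinate $j\ge3$ is *caught* if $B_jz_j=s$. As long as no coordinate is caught, $s=\min\{z_1,z_2\}$ and only fast moves change $s$.

Fix $j\ge3$ and $c\ge1$. We bound the probability that, at the first time any coordinate is caught, coordinate $j$ is caught with value $c$. Let $t_0$ be the first time on the track with $z_j=c$ and $s\ge B_j(c-1)$. On the event in question, $t_0$ exists and no coordinate is caught before it.

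At time $t_0$ we then have $s\le B_j(c-1)+1$. This is clear if $t_0$ is the entry time. Otherwise, the preceding state has $s<B_j(c-1)$: if it has $z_j=c$, this follows from the minimality of $t_0$, and if it has $z_j<c$, it follows because $j$ is not caught. The position then increases by at most 2.

To catch coordinate $j$ at value $c$, the chain must therefore make at least $(B_j-1)/2\ge B_j/3$ fast moves after $t_0$ without moving coordinate $j$. Throughout this period, raising $z_j$ to $c+1$ gives a valid vector, because $B_j(c+1)\le s+2B_j$. Among moves that are fast or change coordinate $j$, the next one is thus fast with conditional probability at most

$$\frac{8g_1}{8g_1+g_j}\le1-\frac{\gamma}{9B_j}.$$

The event consequently has probability at most $e^{-\gamma/27}$. There are $n^{O(1)}$ pairs $(j,c)$, so with probability $1-o(1)$ no coordinate is ever caught.

**Time to stability.** If no coordinate is caught and $s<B_{k+1}$, then one of $z_1,z_2$ equals $s$ and can be increased by one. This gives $g_1=d/n$ improving features, so the set is unstable. Reaching stability therefore takes at least $(B_{k+1}-1)/2$ fast moves.

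The first $\lfloor nB_{k+1}/\gamma\rfloor$ queries produce at most $8B_{k+1}/\gamma$ fast moves in expectation. By Markov's inequality and (3), with probability $1-o(1)$,

$$\tau>\lfloor nB_{k+1}/\gamma\rfloor=\tilde\Omega(T_k).$$

### B.4 Realization by a small network

For each class $j$, record whether $M$ meets it. For each class and each binary digit, also record whether $M$ contains a feature of that class whose symbol has a one in that digit. These are $O(\ln n)$ bits. Each has the form $\mathrm{ReLU}(a)-\mathrm{ReLU}(a-1)$, where $a$ is a sum of input coordinates.

The bits determine whether $M$ lies in the union of the start groups and, if so, how many it meets. They also determine whether $M$ has one feature per class and, if so, its symbols $y_1,\dots,y_k$.

Finding the valid $z$ with these symbols, or deciding that none exists, is an integer program with at most $2k$ variables. For $y_j=0$ we require $z_j=1$. For $y_j\ge1$ we require $z_j\ge2$ and, with an additional integer variable $w_j$,

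$$(y_j-1)p\le N_j(a_jz_j-pw_j)\le y_jp-1.$$

Validity is expressed by $z_1\le B_{k+1}$ and $B_jz_j\le B_iz_i+2B_j$ for all $i,j$. All coefficients have $O(\ln n)$ bits.

Integer programs with a fixed number of variables can be solved in polynomial time (Lenstra 1983). Hence a Boolean circuit of size $(\ln n)^{O(1)}$ computes the binary digits of $-L(M)$ from the recorded bits. On Boolean inputs, a NAND gate equals $1-\mathrm{ReLU}(a+b-1)$, and a linear output layer assembles $L(M)$ from its digits. This completes the proof of Theorem 4.2. $\square$

## C The optimal exponent

### C.1 Analysis of Pool-RS

We first show that, with probability $1-o(1)$, every unstable subset of $P$ has an improving feature in $P$. This is immediate if $p=d$. Otherwise, fix an unstable $M$. Given $M\subseteq P$, the other $p-k$ pool elements miss all its improving features with probability at most

$$(1-1/n)^{p-k}\le n^{-2k}.$$

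The expected number of exceptional subsets of $P$ is therefore at most $\binom pkn^{-2k}=o(1)$.

After step 2, the expected number of $k$-subsets of $P$ with strictly smaller loss is at most $\binom pk/(Q+1)$. Indeed, one further uniform sample is strictly best among all $Q+1$ samples with probability at most $1/(Q+1)$.

In step 3, each query is accepted with probability at least $1/(kp)$ while an improving feature remains in $P$. The expected time until none remains is thus at most $kp^{k+1}/Q\le kQ$. By Markov's inequality, Pool-RS fails with probability at most $1/20+o(1)$.

### C.2 Lower bound for all attacks

We use the hidden-path method of Aldous (1983) and Aaronson (2006).

**The random loss.** Let $N=\lfloor n/k\rfloor$ and $\Lambda=\lfloor N^{(k-1)/2}\rfloor$. Choose disjoint groups $G(j,y)$ of size $d/n$ for $j\in[k]$ and $y\in[N]$. A set encodes $x\in[N]^k$ if it has one feature in each $G(j,x_j)$.

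Let $x^0=(1,\dots,1)$. For $1\le t\le\Lambda$, obtain $x^t$ from $x^{t-1}$ by writing an independent uniform $y_t\in[N]$ into coordinate $j_t\equiv t\pmod k$. If $M$ encodes a point of this path, put $L(M)=-t$ for the last $t$ such that $M$ encodes $x^t$. Otherwise, let $L(M)\ge1$ be the number of groups $G(j,1)$ that $M$ misses.

Only sets encoding $x^\Lambda$ can be stable. For a set off the path, every feature of a missed group $G(j,1)$ is improving. For a set with last visit $t<\Lambda$, every feature of $G(j_{t+1},y_{t+1})$ is improving.

**A simulated oracle.** By averaging, it suffices to consider a deterministic algorithm. Count its output as a final query, and suppose that it makes at most $N\Lambda/8$ queries in total.

The simulated oracle keeps a pointer $c$, initially 0. On a query encoding $x$, it increments $c$ as long as $c<\Lambda$ and $x_{j_{c+1}}=y_{c+1}$. It then answers as if the path ended at $x^c$. The answers to all other queries do not depend on the path.

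Call a query *lucky* if it encodes $x^t$ for some $t$ larger than the updated pointer $c$. The simulated and true runs agree until the first lucky query. If $c<\Lambda$, the failed comparison excludes $c<t\le c+k$, since these points all have $y_{c+1}$ in coordinate $j_{c+1}$. Each later point consists of symbols not yet inspected and is conditionally uniform. The probability of any lucky query in the simulated run is therefore at most

$$\frac{N\Lambda}8\cdot\frac{\Lambda}{N^k}\le\frac18.$$

Without a lucky query, success requires the pointer to reach $\Lambda$. Call $y_t$ *cheap* if it is matched within its first $\lfloor N/2\rfloor$ comparisons. Conditionally on the run before its first comparison, this has probability at most $1/2$. Any other matched symbol costs at least $N/3$ failed comparisons.

Each query causes at most one failed comparison. Reaching $\Lambda$ within the budget thus requires at least $5\Lambda/8$ cheap symbols. Their number is stochastically dominated by $\mathrm{Bin}(\Lambda,1/2)$, so this has probability $o(1)$. The algorithm succeeds with probability at most $1/8+o(1)$. Since $N\Lambda=\Theta(n^{(k+1)/2})$, Theorem 5.1 follows. $\square$

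**Remark C.1.** Queries outside the feasible set do not avoid this lower bound when the network size is unrestricted. The ReLU network

$$\delta\mapsto\sum_ML(M)\max\{0,\,1-2\|\delta-\mathbf 1_M\|_1\}$$

agrees with $L$ on indicator vectors of $k$-sets. Its value at any $\delta\in\mathbb R^d$ can be computed with at most one query to $L$.
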